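# Transparent Preference Elicitation Beyond Binary Variables: A Condorcet Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Acyclic CP-networks over $n$ binary variables, each with at most $k$ parents, can be learned from *transparent* comparisons in time polynomial in $n^k$. Dimopoulos, Michael and Athienitou proved this by a reduction to 2-SAT, and left non-binary variables for future work.

We determine how far their result extends for learners that return CP-networks. Under the Exponential Time Hypothesis (ETH), fitting transparent comparisons with any fixed number $q\ge3$ of values per variable cannot be done with only $2^{o(q^k)}$ overhead. This matches exhaustive search over tables, and holds even if any satisfiable network may be returned. More generally, under ETH, a restriction on local preferences that is closed under deleting values preserves the binary guarantee exactly when it excludes Condorcet's paradox. Finally, for fixed $q$ and acyclic hypotheses, the cost of reaching error $\varepsilon$ is polynomial in $1/\varepsilon$ when the paradox is excluded. Otherwise, under randomized ETH, it is doubly exponential in a power of $1/\varepsilon$.

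## 1 Introduction

Preferences over objects with many attributes are hard to state in full, so one would like to infer them from observed choices. CP-networks (CP-nets) [Boutilier *et al.*, 2004] are a natural target. They rank the values of each variable separately, conditionally on the values of a few parent variables.

Dimopoulos *et al.* [2009] showed that fitting a CP-net of bounded in-degree to pairwise comparisons is NP-hard, and found a condition that removes the difficulty. A comparison is *transparent* if each variable that it changes improves in the context of one of the two outcomes. For binary variables, constructing a table is then a 2-SAT problem. They remarked that the idea carries over to non-binary variables, and proposed a general SAT or CSP solver for that case. This leaves open whether such a solver is needed. The hardness of the table subproblem would not settle the question, since a learner may choose other parents, or entail the data in a non-transparent way.

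Later work studied transparency experimentally [Michael and Papageorgiou, 2013], networks without edges [Lang and Mengin, 2009], and learning with queries [Koriche and Zanuttini, 2010]. Alanazi *et al.* [2020] treat non-binary variables, but for comparisons that change a single variable. We know of no earlier lower bound for fitting transparent comparisons that applies to learners with time $n^{O(k)}$.

We show that the answer depends on Condorcet's paradox, that is, on whether the rows of one table can rank three values as $abc$, $bca$ and $cab$. If they cannot, 2-SAT suffices for any number of values. This covers, for instance, preferences that are single-peaked on a known axis. If they can, fitting is NP-hard with just three variables, and under ETH its cost is doubly exponential in the in-degree with just three values. These two bounds hold against all satisfiable CP-nets, cyclic or not and of any in-degree. We then give upper and lower bounds for learners that may err on a fraction $\varepsilon$ of the comparisons.

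The link between majority voting and 2-SAT is classical. Majority-closed Boolean relations are those definable by 2-clauses [Schaefer, 1978], and the majority-closed sets of orders are the closed Condorcet domains (see [Puppe and Slinko, 2019]). Szegedy and Xu [2015] relate aggregation to constraint satisfaction in general. Our 2-SAT procedure applies this link inside the algorithm of Dimopoulos *et al.* The main work lies in the lower bounds and in the approximate learner.

## 2 CP-networks and Condorcet Domains

Consider $n\ge2$ variables, each with between $2$ and $q$ values. An *outcome* assigns a value to every variable. A *CP-net* gives each variable a set of parents and an explicit table. For each assignment to the parents, the table has a *row*, which is a linear order on the variable's values. We write $\mathcal N_k$, with $k\ge1$, for the acyclic CP-nets of in-degree at most $k$.

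An *improving flip* changes one variable to a value that is better in its current row. A CP-net is *satisfiable* if improving flips form no cycle, as is the case for every acyclic net. A satisfiable net *entails* the comparison $o\prec o'$ if a non-empty sequence of improving flips leads from $o$ to $o'$. This agrees with the semantics by rankings [Boutilier *et al.*, 2004], since a partial order is the intersection of its linear extensions.

**Definition 1** (Transparency [Dimopoulos *et al.*, 2009]). *A variable $X$ changed by $o\prec o'$ is **supported** if its row at $o$ or its row at $o'$ prefers $o'[X]$ to $o[X]$. An acyclic net **transparently entails** a comparison of distinct outcomes if all changed variables are supported.*

The next lemma is the fact behind their soundness theorem.

**Lemma 1.** *A transparently entailed comparison is entailed by a sequence that flips each changed variable once.*

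*Proof.* First flip the variables supported at $o$, in reverse topological order. Each sees its parents as in $o$. Then flip the others in topological order. Each sees its parents as in $o'$. □

A *preference domain* is a non-empty set $\mathcal D$ of linear orders on a finite set of values. A pattern $a\succ b\succ c$ is *missing* if no order of $\mathcal D$ contains it.

**Definition 2** (Condorcet Domain). *$\mathcal D$ is a **Condorcet domain** if for all distinct $a,b,c$, at least one of $a\succ b\succ c$, $\;b\succ c\succ a$, $\;c\succ a\succ b$ is missing.*

These are exactly the domains on which majority voting never cycles; see Theorem 1 of [Puppe and Slinko, 2019], which credits Ward and Sen. Every domain on two values qualifies.

**Definition 3** (Restriction). *A **restriction** $\mathcal R$ is a family of preference domains that is closed under deleting values, down to two. It is **Condorcet** if all its members are. The class $\mathcal N_k(\mathcal R)$ contains the nets in $\mathcal N_k$ in which the rows of each variable $X$ lie in some $\mathcal D_X\in\mathcal R$.*

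A learner is told $k$, the values of each variable $X$, and the missing patterns of $\mathcal D_X$. We call $\mathcal R$ *unbounded* if, in time polynomial in $q$, one can produce the missing patterns and one order of some member with $q$ values.

ETH implies that 3-SAT with $m$ clauses has no algorithm running in time $2^{o(m)}$ [Impagliazzo *et al.*, 2001]. Randomized ETH implies the same for bounded-error algorithms.

## 3 Learning by Fitting the Data

**Definition 4** (Fitting). *Given a set $\mathcal P$ of comparisons transparently entailed by an unknown net of a given class, the **fitting problem** asks for any satisfiable CP-net over the same variables that entails $\mathcal P$.*

Our reductions share a colouring construction. Take an acyclic *base net* $K$, and call its outcomes *states*. Let $[s,s']$ be the set of states on improving sequences from $s$ to $s'$, with $[s,s]=\{s\}$. Add a variable $X$ with values in $\mathbb Z_3$. In the target net, its rows will be the three orders of the paradox,
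$$\rho_a:\quad a+1\prec a+2\prec a\qquad(a\in\mathbb Z_3).$$
For any net $h$ over all the variables, the *colour* $c_h(s)$ is the best value of $X$ in its row at $s$. We use two kinds of comparisons.

- The *pins at $s$* compare $(s,x)$ with $(\tilde s,x)$, for every $x$ and every state $\tilde s$ that differs from $s$ in one variable. They are oriented as in $K$.
- The *test* $\tau(s,s',a)$ is $(s,a)\prec(s',a+1)$. Here either $s=s'$, or $K$ transparently entails $s\prec s'$.

**Lemma 2.** *(i) Extend $K$ by giving $X$ the row $\rho_{c(s)}$ at each state $s$. This net transparently entails all pins. It transparently entails $\tau(s,s',a)$ unless $c(s)=c(s')=a$.*

*(ii) If a satisfiable net $h$ entails $\tau(s,s',a)$ and the pins at all states, then some state in $[s,s']$ has a colour other than $a$.*

*Proof.* Part (i) holds because $\rho_t$ prefers $a+1$ to $a$ exactly when $t\ne a$. In (ii), the pins and satisfiability force $h$ to orient all flips of base variables as $K$ does. A sequence for the test therefore visits only states in $[s,s']$. At one of them $X$ leaves the value $a$, so $a$ is not best there. □

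Next we encode a 3-CNF formula $\varphi$ by colouring constraints. Each clause and each variable has a vertex, and variable vertices may not have colour $2$. Suppose that literal $j\in\{0,1,2\}$ of a clause is false when its variable has value $b\in\{0,1\}$. Join the clause vertex $v_0$ to the variable vertex $v_L$ by a *wire* $v_0,\dots,v_L$ with $L\ge3$. Label its edges $a_1=j,a_2,\dots,a_L=b$ in $\mathbb Z_3$, with consecutive labels distinct. We require that

- the ends of an edge labelled $a$ do not both have colour $a$, and
- each inner vertex $v_i$ has colour $a_i$ or $a_{i+1}$.

Wires are internally disjoint, except that wires of the same literal may share their last inner vertex if their last two labels agree.

**Lemma 3.** *If $\varphi$ is satisfiable, then so are the constraints. Conversely, if a colouring meets all constraints on the three wires of a clause, then the colours of its variable vertices satisfy that clause.*

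*Proof.* Colour the variables by a satisfying assignment, and each clause by the index of a true literal. Give an inner vertex $v_i$ the colour $a_{i+1}$ if its wire carries a true literal, and $a_i$ otherwise. This meets every constraint and is consistent on shared vertices.

Conversely, follow the wire whose index is the colour of the clause. From $c(v_0)=a_1$ we get $c(v_1)=a_2$, and eventually $c(v_{L-1})=a_L$. Hence $c(v_L)\ne b$, and the literal is true. □

When the vertices are states, we express an edge constraint by $\tau(s,s',a)$, where $s$ is the worse end. We forbid colour $a$ at $s$ by $\tau(s,s,a)$.

**Theorem 1** (Three Variables). *It is NP-hard to distinguish sets $\mathcal P$ that are transparently entailed by a net in $\mathcal N_2$ from sets that no satisfiable CP-net entails. This holds even if comparisons change at most two variables, and the target consists of two roots with arbitrarily many values and one ternary child with rows among $\rho_0,\rho_1,\rho_2$.*

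*Proof.* Satisfiability is NP-hard for formulas with three distinct variables per clause, at most four occurrences per variable, and a planar incidence graph [Kratochvíl, 1994]. A planar graph of degree at most four can be drawn in polynomial time in a $q\times q$ grid of polynomial size, with internally disjoint grid paths as edges [Tamassia and Tollis, 1989]. Scale the drawing by three and use the paths as wires.

Let $K$ have two roots, each with the order $1\prec\dots\prec q$. Its states are the grid points, and adjacent points $s\prec s'$ have $[s,s']=\{s,s'\}$. Let $\mathcal P$ contain all pins and the tests for all constraints. Lemmas 2 and 3 give both directions. □

With a fixed number of values, a table has at most $q^k$ rows. To obtain a tight bound we must spend a constant fraction of them on the formula, so we cannot afford long disjoint wires. Instead, all wires will pass through one shared region of a single colour.

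**Theorem 2** (Fixed Number of Values). *Fix $q\ge3$. Under ETH, no algorithm solves the fitting problem for $\mathcal N_k$ in time $2^{o(q^k)}\,poly(n^k,|\mathcal P|)$. For $q=3$, this holds even if every variable is binary or has its rows among $\rho_0,\rho_1,\rho_2$.*

*Proof.* Let $\varphi$ have $m$ clauses, with $m$ large. Let $r$ be least with $q^r\ge3m$, and put $k=r+9$. Name the clauses and the variables of $\varphi$ by strings in $\{0,\dots,q-1\}^r$. Write $e_j$ for the bit vector whose only $1$ is in position $j$, and $\bar e_j$ for its complement.

*The base net.* It has $q$-valued variables $A_1,\dots,A_r$ and bits $J,E,F$. For $0\le i\le r$, it also has bits $Y_i,Z_i$ and bit vectors $S_i,T_i$. The vectors have length $3$ for $i=0$, and length $q$ otherwise. Each bit prefers $1$ exactly when its *condition* holds:

| Bit | Condition |
|---|---|
| $J$, and each bit of each $S_i$ | always |
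| $Y_i$ | $S_i$ has at most one $1$, and $Y_{i-1}=0$ if $i>0$ |
| $E$ | $Y_r=0$ |
| each bit of each $T_i$ | $S_0=111$ |
| $Z_0$ | $S_0=111$, and $T_0$ has at least two $1$s |
| $Z_i$ for $i>0$ | $Z_{i-1}=1$, $S_i$ is all $1$s, and $T_i=\bar e_{A_i}$ |
| $F$ | $Z_r=1$ |

The best value of $A_i$ is $j$ if $T_i=\bar e_j$. If $T_i$ has no such form, it is $j$ if $S_i=e_j$, and it is $0$ in all remaining cases. Use one fixed row for each best value, namely $\rho_j$ when $q=3$. This net $K$ is acyclic, with in-degree at most $2q+2\le k$.

*The wires.* For a clause $u$ and a variable $v$ of $\varphi$, define the following states, where $i$ ranges over $1,\dots,r$.

- $\mathrm{cl}(u,z,y)$ has $A=u$, $S_i=e_{u_i}$, $S_0=z$, $J=y$, and all other bits $0$.
- $\mathrm{var}(v,z)$ has $A=v$, $T_i=\bar e_{v_i}$, $T_0=z$, $J=0$, and all other bits $1$.

Suppose that literal $j$ of $u$ is false when $v=b$. For $j\in\{0,1\}$, its wire has labels $j,2,b$ and vertices
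$$\mathrm{cl}(u,000,0),\ \ \mathrm{cl}(u,e_j,0),\ \ \mathrm{var}(v,\bar e_b),\ \ \mathrm{var}(v,111).$$
For $j=2$, insert $\mathrm{cl}(u,000,1)$ and $\mathrm{cl}(u,e_2,1)$ after the first vertex, and use labels $2,0,1,2,b$. Call the edge from a cl-state to a var-state *long*. It always has label $2$.

Every other edge flips one bit and changes no row of $K$. Its interval consists of its two ends. Indeed, if any other variable moved, the first such variable in topological order would have a constant row, and could not return to its initial value.

Each long edge is transparently entailed by $K$. The changed bits among $S,Y,E$ are supported at the cl-state, and the changed variables among $T,A,Z,F$ at the var-state.

*Claim: in the interval of a long edge, every state except the two ends has $(E,F)=(1,0)$.*

Consider an improving sequence between the ends. The bit $J$ never moves, and the $S$-bits only rise. Suppose that a bit must go from $0$ to $1$, and that its condition, once false, stays false. Then it flips exactly once, while the condition holds. This applies to $Y_0$, then inductively to $Y_1,\dots,Y_r$, and then to $E$. Thus $E,Y_r,\dots,Y_0$ flip once each, in this order, and $Y_i$ flips before any bit of $S_i$. Until an $S$-bit moves, all of $T,A,Z,F$ hold their best values. Hence the first flip of the sequence is the only flip of $E$.

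The condition of the $T$-bits, once true, stays true, so these bits only rise. A vector $T_i$ with at most one $0$ has therefore reached its final value. It follows that the condition of $Z_0$, once true, stays true. The same holds inductively for each $Z_i$: when its condition holds, $S_i$ and $T_i$ are final, and $A_i$ is best in a row that no longer changes. So $Z_0,\dots,Z_r,F$ flip once each, in this order. When $F$ flips, every other variable has made its last move. This proves the claim.

*The sample.* Let $\mathcal P$ contain all pins and the tests for all wire constraints. Add tests that forbid colours $0$ and $1$ at every state with $(E,F)=(1,0)$.

Suppose that $\varphi$ is satisfiable. Give $X$ the $k$ parents $A_1,\dots,A_r,J,E,F$ and the bits of $S_0,T_0$. These parents distinguish the wire vertices from one another and from all states with $(E,F)=(1,0)$. Colour the former by Lemma 3 and the latter by $2$, and fill the remaining rows with $\rho_0$. By Lemma 2(i), the resulting net transparently entails $\mathcal P$.

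Conversely, let a satisfiable net $h$ entail $\mathcal P$. By the claim, all inner states of a long edge have colour $2$. Lemma 2(ii) now shows that $c_h$ meets every wire constraint, including those on long edges. By Lemma 3, a satisfying assignment can be read from $h$.

Finally, $n=O(k)$, so $\mathcal P$ is built in time $2^{O(k)}=poly(m)$. Also $q^k=O(m)$ and $n^k=2^{o(m)}$. Running the supposed algorithm up to its time bound, and checking the assignment that it yields, would decide $\varphi$ in time $2^{o(m)}$. □

We turn to algorithms. The outer loop below is that of Dimopoulos *et al.* [2009]. The call $fit(X,U,\mathcal P)$ seeks a table for $X$, with parent set $U$, that supports $X$ in every comparison of $\mathcal P$ that changes it.

**Algorithm 1** $greedy(\mathcal P,k)$

```
placed := the empty list
while some variable is not placed do
    find an unplaced X and a set U of at most k placed variables
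        such that fit(X, U, P) returns a table
    if there is no such pair then return failure
    give X that table and append X to placed
return the resulting CP-net
```

The *exhaustive* version of $fit$ tries all of the at most $(q!)^{q^k}$ tables. The *2-SAT* version is used when $\mathcal D_X$ is a Condorcet domain. For each assignment $u$ to $U$ and distinct values $a,b$, it has a literal $[u:a\succ b]$, whose negation is $[u:b\succ a]$. A comparison $o\prec o'$ that changes $X$ from $b$ to $a$ contributes the clause
$$[\,o[U]:a\succ b\,]\ \vee\ [\,o'[U]:a\succ b\,].\tag{1}$$
Each missing pattern $a\succ b\succ c$ contributes, for every $u$, the clause
$$[u:b\succ a]\ \vee\ [u:c\succ b].\tag{2}$$
The formula is solved in linear time [Aspvall *et al.*, 1979].

**Example 1.** Let $X$ have values $a,b,c$ and one binary parent. The comparisons $0b\prec0a$, $\;0c\prec0b$ and $0a\prec1c$ give
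$$[0:a\succ b]\ \wedge\ [0:b\succ c]\ \wedge\ \big([0:c\succ a]\vee[1:c\succ a]\big).$$
Some solutions of this formula make row $0$ cyclic. If preferences are single-peaked on the axis $a,b,c$, then $c\succ a\succ b$ is missing. Its clauses force $a\succ c$ in row $0$, and then both $c\succ a$ and $b\succ a$ in row $1$.

## 4 Properties of the Learning Algorithm

**Theorem 3** (Soundness and Completeness). *With exhaustive $fit$, Algorithm 1 solves the fitting problem for $\mathcal N_k$. With 2-SAT $fit$, it solves the problem for $\mathcal N_k(\mathcal R)$, for every Condorcet restriction $\mathcal R$. In both cases its output lies in $\mathcal N_k$ and transparently entails $\mathcal P$.*

*Proof.* A solution of the 2-SAT formula gives a tournament on the values of $X$ for each $u$. A directed triangle on $a,b,c$ would contain all three patterns of Definition 2 as directed paths. One of them is missing, so a clause (2) would fail. Each tournament is therefore a linear order. Clauses (1) say that $X$ is supported wherever it changes. Thus either version of $fit$ returns only valid tables. Parents are placed before their children, so the output is acyclic, and Lemma 1 applies.

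For completeness, take the first unplaced variable $X$ in a topological order of the target. Its true parents are placed. Its true table supports it in all comparisons and contains no missing pattern. So $fit$ succeeds for at least one pair. □

The rows found by 2-SAT avoid all missing patterns. They therefore lie in $\mathcal D_X$ itself whenever these patterns define $\mathcal D_X$, as they do for the single-peaked orders on an axis.

**Corollary 1** (Optimality of Exhaustive Search). *For fixed $q\ge3$, the fitting problem for $\mathcal N_k$ is solvable in time $2^{O(q^k)}poly(n^k,|\mathcal P|)$. Under ETH, the $O(q^k)$ cannot be replaced by $o(q^k)$.*

**Corollary 2** (Dichotomy). *If $\mathcal R$ is a Condorcet restriction, then fitting $\mathcal N_k(\mathcal R)$ takes time $poly((nq)^k,|\mathcal P|)$. For every other restriction $\mathcal R$:*

*(a) under ETH, fitting is impossible in time $2^{o(3^k)}poly(n^k,|\mathcal P|)$, even with $q=3$;*

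*(b) if $\mathcal R$ is unbounded, fitting is NP-hard for every fixed $k\ge2$.*

*Proof.* The first statement follows from Theorem 3. If $\mathcal R$ is not Condorcet, deleting values gives a ternary member that contains $\rho_0,\rho_1,\rho_2$, up to renaming. Deleting one more gives a binary member with both orders. Now (a) follows from Theorem 2. For (b), use Theorem 1, taking the orders of the two roots from a large member of $\mathcal R$. □

## 5 Learning with Predictive Guarantees

We now use the transparent random instance oracle of Dimopoulos *et al.* [2009]. The learner draws independent comparisons from an unknown distribution on comparisons that the target transparently entails. The *error* of a net is the probability that it does not entail a fresh comparison. The learner must return an acyclic net of error at most $\varepsilon$ with probability at least $1-\delta$.

Recall Occam's bound [Blumer *et al.*, 1987]. Given $H$ candidate properties and $\varepsilon^{-1}\ln(H/\delta)$ examples, with probability at least $1-\delta$ every property that holds on the whole sample fails with probability at most $\varepsilon$. Since $\ln|\mathcal N_k|\le n(k\ln(n+1)+q^{k+1}\ln q)$, Theorem 3 gives the following.

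**Corollary 3** (PAC-Learning on Condorcet Domains). *For every Condorcet restriction $\mathcal R$, the class $\mathcal N_k(\mathcal R)$ is learnable by $\mathcal N_k$ from transparent comparisons in time $poly((nq)^k,1/\varepsilon,\log(1/\delta))$.*

Outside Condorcet domains, allowing error removes the doubly exponential dependence on $k$. We fit only short-range constraints, and give up a few variables in order to satisfy the others. The construction combines the shifting technique of Baker [1994] with reflected Gray codes.

**Theorem 4** (PAC-Learning with Arbitrary Rows). *Fix $q$. The class $\mathcal N_k$ is learnable by $\mathcal N_{k+w}$ from transparent comparisons in time $2^{2^{O(w)}}poly(n^k,\log(1/\delta))$, where $w=O(\varepsilon^{-1}\log^2(2/\varepsilon))$.*

*Proof.* Choose $r\ge2$ and $w>2r$, with $r=O(\log(2/\varepsilon))$ and $w=O(r^2/\varepsilon)$, so that
$$\frac{2r}{w}+2^{1-r}+\frac{r^2}{w}+\Big(\frac34\Big)^{r-1}\le\frac\varepsilon8.\tag{3}$$

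*Local fitting.* Run Algorithm 1 on a sample, but pass to $fit$ only those comparisons that change no placed variable outside the last $w$ placed. Such a comparison links two parent assignments that agree outside these $w$ variables. The table therefore splits into independent groups of at most $q^w$ rows, which we search exhaustively. The completeness argument of Theorem 3 still applies. We obtain a net $M$ and its order of placement within the stated time.

The *pivot* of a comparison is its first changed variable in this order. Call the comparison *locally supported* if $M$ supports the pivot and all changed variables in the next $w$ positions. Every sampled comparison is locally supported. Apply Occam's bound to pairs of a net and an order. With probability $1-\delta/2$, all but an $\varepsilon/8$ fraction of the distribution is locally supported.

*Modifying the net.* Cut the order into blocks of length $w$ at a uniformly random offset. Complete the first and last blocks with dummy bits that are $0$ in all outcomes. The sequences below never move a front dummy, and no real variable depends on a rear dummy, so the dummies can be eliminated afterwards.

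Block $t$ consists, in order, of $w-2r$ *ordinary* variables $O_t$, then $r$ *detectors* $D_t$, then $r$ *gates* $G_t$. Number the values of each variable $0,1,\dots$ by an independent random bijection. *Direction* $0$ is the row that prefers larger numbers, and direction $1$ is its reverse. A *step* changes a number by one. The *parity* of a set of variables is the sum of their numbers modulo $2$. Define a net $h$ as follows, omitting the references to $G_{t-1}$ in the first block.

- A gate in $G_t$ has as its direction the parity of $D_t$ together with the earlier gates of $G_t$.
- A detector $V\in D_t$ has direction $g_V(O_t)$ plus the parity of $G_{t-1}$, modulo $2$. Here $g_V$ is an independent, uniformly random Boolean function.
- A variable in $O_t$ keeps its row from $M$, except that it has direction $b$ when $G_{t-1}$ has the assignment $z_b$ defined next.

For a fixed parity of $D_t$, there is a path of improving steps through all assignments of $G_t$. This follows by induction on the gates: parity alternates along the path of the earlier gates, so the next gate can sweep its range alternately up and down. Changing the parity of $D_t$ reverses the path. Its two ends are $z_0$ and $z_1$. The net $h$ is acyclic and has in-degree at most $k+w$.

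*Propagation.* We build improving sequences along the order. Inserting flips of later variables never invalidates flips of earlier ones.

Suppose that the variables through $D_t$ reach their required final values, and that $D_t$ moves by steps and makes at least two. Then the path of $G_t$ is reversed at least twice. So $G_t$ can run to one end, cross to the other, and return to any required final assignment. This takes at least three steps.

Each variable of $O_{t+1}$ can move to its final value during the visit to $z_0$ or the visit to $z_1$. Each detector of $D_{t+1}$ sees its direction change at least twice, so it too can cross its range and finish anywhere. Thus $D_{t+1}$ makes at least $r\ge2$ steps. By induction, all later variables reach their final values.

*Starting the propagation.* Fix a locally supported comparison, and let block $t$ contain its pivot. Earlier blocks stay still. The net $h$ entails the comparison if the following four conditions hold.

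1. *The pivot is ordinary.* This fails with probability $2r/w$.

2. *$G_{t-1}$ is at neither end of its path.* By the random numbering, this fails with probability at most $2^{1-r}$. When it holds, $O_t$ has the rows of $M$. The construction of Lemma 1 then gives a sequence $\sigma$ that flips each of the $L\ge1$ changed variables of $O_t$ once. This sequence does not depend on the functions $g_V$.

3. *Every changed detector of $D_t$ sees both directions along $\sigma$,* and so can step to its final value. For a given $L$, failure requires the $(L+1)$-st changed variable to be a detector, which has probability at most $r/w$. As $\sigma$ visits $L+1$ distinct assignments, a given detector sees only one direction with probability $2^{-L}$. The failure probability is thus at most $\sum_{L\ge1}(r/w)\,r\,2^{-L}=r^2/w$.

4. *Two detectors of $D_t$ are changed, or an unchanged one can step away before $\sigma$ and back after it.* The two ends of $\sigma$ are distinct, so each unchanged detector can do this with probability at least $1/4$, independently. The failure probability is at most $(3/4)^{r-1}$.

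Local support and these conditions can be checked in time polynomial in the size of $h$ and $M$. By (3), the expected fraction of comparisons that fail the check is at most $\varepsilon/4$. By Markov's inequality, the fraction is at most $\varepsilon/2$ with probability at least $1/2$. Draw $O(\log(2/\delta))$ nets, estimate each fraction to within $\varepsilon/4$ on fresh examples, and return the best net. With probability $1-\delta$ overall, its error is at most $\varepsilon$. □

A doubly exponential dependence on the error cannot be avoided.

**Theorem 5** (Hardness of PAC-Learning). *Assume randomized ETH. There is $c>0$ such that, for every restriction $\mathcal R$ that is not Condorcet, no algorithm learns $\mathcal N_k(\mathcal R)$ from transparent comparisons with $\delta=1/3$ in time $2^{2^{c/\sqrt\varepsilon}}poly(n^k)$. This holds even if $q=3$, comparisons change at most two variables, and acyclic nets of any in-degree may be returned.*

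*Proof.* Consider formulas with three distinct variables per clause and five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the $m$ clauses [Feige, 1998]. Under randomized ETH, there is thus an $\alpha>0$ such that this cannot be done in randomized time $2^{O(m^\alpha)}$.

Let $\ell=\lceil\log_2m\rceil$, and let $K$ have $k=2\ell+9$ binary roots, all preferring $1$. Divide them into a clause name of $\ell$ bits, three clause ports, a flag, five variable ports, and a variable name of $\ell$ bits. The vertex of clause $u$ has clause name $u$ and zeros elsewhere. The vertex of variable $v$ has variable name $v$, flag $1$, and zeros elsewhere.

Suppose that literal $j$ of $u$ is occurrence $i$ of $v$. Its wire proceeds one bit at a time: set clause port $j$, write $v$, set variable port $i$, set the flag, erase $u$, clear clause port $j$, and clear variable port $i$. An inner vertex determines $(u,j)$ if its flag is $0$, and $(v,i)$ otherwise. So the wires are internally disjoint, and their lengths lie between $5$ and $k$.

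The *bundle* of a clause consists of the tests for all constraints on its wires, and the pins at their vertices. It has at most $3(k+1)(3k+2)\le11k^2$ members. To produce an example, draw a uniform clause and then a uniform member of its bundle. If the formula is satisfiable, Lemmas 2(i) and 3 give a net in $\mathcal N_k(\mathcal R)$ that transparently entails every example.

Suppose that an acyclic net $h$ entails a whole bundle. Its vertex constraints then hold for $c_h$. Consider an edge test $\tau(s,s',a)$, where $s,s'$ differ in the bit $V$, and assume that $c_h(s)=c_h(s')=a$. In a sequence for the test, let $W$ be the first variable other than $V$, in a topological order of $h$, that ever moves. It exists because $X$ moves. Its parents always have their values from $(s,a)$ or from $(s',a)$. If $W=X$, it cannot leave its best value $a$. Otherwise, the pins make $W$ prefer $1$ throughout, so it cannot return to its initial value. Both cases are impossible. Hence the edge constraints also hold, and Lemma 3 shows that the colours satisfy the clause.

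Take $\varepsilon=\gamma/(22k^2)$. A net of error at most $\varepsilon$ fully entails all but a $\gamma/2$ fraction of the bundles. Its colours, with $2$ read as $0$, therefore violate at most a $\gamma/2$ fraction of the clauses. Running the learner up to its time bound and checking this assignment solves the gap problem. Since $n=k+1$ and $1/\sqrt\varepsilon=O(\log m)$, the time is $2^{O(m^\alpha)}$ when $c$ is small enough. □

## 6 Conclusions

Transparency is effective for binary variables because two values cannot exhibit Condorcet's paradox. Under ETH, the guarantee of Dimopoulos *et al.* extends to exactly those restrictions, closed under deleting values, that exclude the paradox. For unrestricted rows on a fixed number $q\ge3$ of values, exhaustive search over tables is optimal up to a constant factor in the exponent.

Several questions remain. Theorems 4 and 5 leave a gap between $\varepsilon^{-1/2}$ and roughly $\varepsilon^{-1}$ in the top exponent. Theorem 1 does not cover trees with many values. We have not classified families that are not closed under deleting values, where extra values may open other flipping sequences. Finally, our lower bounds concern learners that return CP-nets, and do not apply to predictors of other forms.

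## References

[Alanazi *et al.*, 2020] E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of exact learning of acyclic conditional preference networks from swap examples. *Artificial Intelligence*, 278, 2020.

[Aspvall *et al.*, 1979] B. Aspvall, M. Plass, and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8, 1979.

[Baker, 1994] B. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41, 1994.

[Blumer *et al.*, 1987] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24, 1987.

[Boutilier *et al.*, 2004] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of AI Research*, 21, 2004.

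[Dimopoulos *et al.*, 2009] Y. Dimopoulos, L. Michael, and F. Athienitou. Ceteris paribus preference elicitation with predictive guarantees. In *IJCAI'09*, 2009.

[Feige, 1998] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[Koriche and Zanuttini, 2010] F. Koriche and B. Zanuttini. Learning conditional preference networks. *Artificial Intelligence*, 174, 2010.

[Kratochvíl, 1994] J. Kratochvíl. A special planar satisfiability problem and a consequence of its NP-completeness. *Discrete Applied Mathematics*, 52, 1994.

[Lang and Mengin, 2009] J. Lang and J. Mengin. The complexity of learning separable ceteris paribus preferences. In *IJCAI'09*, 2009.

[Michael and Papageorgiou, 2013] L. Michael and E. Papageorgiou. An empirical investigation of ceteris paribus learnability. In *IJCAI'13*, 2013.

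[Puppe and Slinko, 2019] C. Puppe and A. Slinko. Condorcet domains, median graphs and the single-crossing property. *Economic Theory*, 67, 2019. arXiv:1507.08219.

[Schaefer, 1978] T. Schaefer. The complexity of satisfiability problems. In *STOC'78*, 1978.

[Szegedy and Xu, 2015] M. Szegedy and Y. Xu. Impossibility theorems and the universal algebraic toolkit. arXiv:1506.01315, 2015.

[Tamassia and Tollis, 1989] R. Tamassia and I. Tollis. Planar grid embedding in linear time. *IEEE Transactions on Circuits and Systems*, 36, 1989.
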